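# A SHORT PROOF OF THE OVERLAP SANDWICH FOR RECOUPLED ROBUST MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tying transition rows of a robust MDP to a shared parameter can lower the worst-case loss of a fixed policy. Anonymous (2027) prove that this gain lies between their Global-Balance certificate and $\chi^{H-1}$ times that certificate, where $H$ is the horizon and $\chi$ bounds the ratios of endpoint probabilities. They also give examples with exact exponential ratios. We give a short, self-contained proof of the whole theorem, including the defect identity on which it rests. Up to the factor $\chi^{H-1}$, the value that the adversary forfeits is a weighted $\ell_1$ distance from its preferred corner of the parameter cube. All inequalities of the theorem follow by choosing a nearest admissible corner. All its examples follow from one polynomial with nonnegative coefficients. We also show that $\chi^{H-1}$, previously known to be sharp for binary parameters, is sharp for continuous ones.

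## 1 INTRODUCTION

In a *rectangular* robust MDP, nature picks each transition row separately. When several rows depend on one physical parameter, this freedom can overstate the worst-case loss. *Recoupling* those rows forces them to use a common parameter value, and the resulting drop in worst-case loss is the *recoupling gain*.

Anonymous (2027), henceforth the *source paper*, analyze this gain through a chain of results. An exact identity (their Theorem 1) leads, through their Corollary 2 and Lemma 3, to a lower certificate (their Theorem 4). The chain ends in the overlap sandwich and its sharpness examples (their Theorem 7). We take Theorem 7 as the main theorem and also prove Theorems 1 and 4 in full, assuming no result of the source paper. Our starting question is: *What does the certificate measure?*

The answer gives three contributions:

- A **distance inequality** that yields both sides of the sandwich at once, for continuous and binary parameters and for any partition of the rows.
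- A **single coin calculation** that gives both exact ratios and the failure without common support. It needs no compensation losses, convexity argument, or second construction.
- The **sharp continuous constant**. The source paper places it between $((\chi+1)/2)^{H-1}$ and $\chi^{H-1}$. We show that it equals $\chi^{H-1}$.

## 2 Related Work

**Rectangularity and value differences.** Robust dynamic programming for rectangular sets is developed by Iyengar (2005) and Nilim & El Ghaoui (2005), and parameter lifting uses the same relaxation in verification (Quatmann et al., 2016). The defect identity is a form of the simulation or performance-difference lemma (Kearns & Singh, 2002; Kakade & Langford, 2002). We prove it by the classical hybrid argument, used for policies by Ross et al. (2011, Theorem 2.2), and claim no novelty for that step.

**Overlap and sharpness.** Comparing path probabilities through an entrywise lower bound is standard; see Thiede et al. (2014, Lemma 3). Lobel & Parr (2024) use overlap and a leaking chain to obtain a tight additive simulation lemma. The certificate and the sandwich are due to Anonymous (2027), whose proof is the only earlier one we know. We keep their occupancy comparison and reorganize its use around a distance. Our first example is also theirs, after relabelling the terminal states and subtracting the released value. This normalization is an instance of potential-based shaping (Ng et al., 1999). Table 1 in Appendix B lists the steps that are removed.

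## 3 Preliminaries

**Models and occupancies.** Consider stages $0,\dots,H$ with finite state and action sets. Let $\mathcal X$ be the set of triples $x=(h,s,a)$ with $h<H$. A model $P$ assigns to each $x$ a *row* $P_x$, which is a distribution on the states of stage $h+1$. Fix an initial law $d_0$, a randomized Markov policy $\pi$, and a real additive loss $r_H(s_H)+\sum_{h<H}r_h(s_h,a_h,s_{h+1})$. Write $J(P)$ for its expectation. The probability of visiting $x=(h,s,a)$ is

$$d_x^P=\sum d_0(s_0)\,\pi_h(a\mid s)\prod_{t<h}\pi_t(a_t\mid s_t)\,P_{t,s_t,a_t}(s_{t+1}),\tag{1}$$

where the sum runs over state–action prefixes ending at $x$. We use (1) for any nonnegative array in place of $P$.

**Released values.** Let $\mathcal C$ be a nonempty compact set of models. Put $\mathcal U_x=\{P_x:P\in\mathcal C\}$ and $\mathcal R=\prod_x\mathcal U_x$, and let $W_{\mathcal C}$ and $W_{\mathcal R}$ be the maxima of $J$ on $\mathcal C$ and $\mathcal R$. Starting from $\overline V_H=r_H$, define

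$$u_{hsa}(s')=r_h(s,a,s')+\overline V_{h+1}(s'),\qquad \overline V_h(s)=\sum_a\pi_h(a\mid s)\max_{q\in\mathcal U_{hsa}}q^\top u_{hsa}.\tag{2}$$

Set $\overline W=d_0^\top\overline V_0$. The *defect* of $p\in\mathcal U_x$ is $\delta_x(p)=\max_{q\in\mathcal U_x}(q-p)^\top u_x\ge0$.

**Affine rows and recoupling gains.** Given two endpoint models $P^0,P^1$ and $\theta\in[0,1]^{\mathcal X}$, let $P^\theta_x=(1-\theta_x)P_x^0+\theta_xP_x^1$. In this setting $\mathcal U_x$ is the segment from $P^0_x$ to $P^1_x$. Rows with $P_x^0=P_x^1$ carry a parameter that has no effect.

For a partition $\Pi$ of $\mathcal X$, let $\Theta_\Pi$ consist of the vectors $\theta$ that are constant on each cell. A *corner* is a vector in $\{0,1\}^{\mathcal X}$. Let $W_\Pi$ and $W_\Pi^{\rm bin}$ be the maxima of $J(P^\theta)$ over $\Theta_\Pi$ and over the corners in $\Theta_\Pi$. With $\Pi^\top$ the partition into singletons, the gains are

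$$G(\Pi)=W_{\Pi^\top}-W_\Pi,\qquad G^{\rm bin}(\Pi)=W^{\rm bin}_{\Pi^\top}-W^{\rm bin}_\Pi .$$

**Certificate and overlap.** Let $M=\min\{P^0,P^1\}$ entrywise. The prefix masses and slopes are $\lambda_x=d_x^M$ and $\beta_x=(P_x^1-P_x^0)^\top u_x$. Define

$$A_D=\sum_{x\in D}\lambda_x[\beta_x]_+,\qquad C_D=\sum_{x\in D}\lambda_x[-\beta_x]_+,\qquad \mathcal L(\Pi)=\sum_{D\in\Pi}\min\{A_D,C_D\},$$

where $[v]_+=\max\{v,0\}$.

The source paper selects a family $K$ of disjoint blocks, ties their union into one cell, and leaves the other rows as singletons. Call this partition $\Pi(K)$. A singleton contributes zero to $\mathcal L$, so $\mathcal L(\Pi(K))=\min\{\sum_{B\in K}A_B,\sum_{B\in K}C_B\}$. This is exactly their certificate $\mathcal L(K)$. Their overlap assumption, common support with endpoint ratios at most $\chi\ge1$, is the entrywise inequality

$$\max\{P^0,P^1\}\le\chi M.\tag{3}$$

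## 4 Measuring the Release Gap as a Distance

We first record the exact identity and then turn it into a distance inequality on the whole cube. All proofs are in Appendix A.

### 4.1 Exact identity by row replacement

**Theorem 1** (Defect identity; Theorem 1 of the source paper)**.** *For every $P\in\mathcal R$,*

$$\overline W-J(P)=\sum_x d_x^P\,\delta_x(P_x).\tag{4}$$

*Hence $W_{\mathcal R}=\overline W$ and $W_{\mathcal R}-W_{\mathcal C}=\min_{P\in\mathcal C}\sum_xd_x^P\delta_x(P_x)$. This gap is zero exactly when some maximizer $P$ of $J$ on $\mathcal C$ has $\delta_x(P_x)=0$ wherever $d_x^P>0$.*

The optimality of the recursion (2) is part of the conclusion, so no robust dynamic programming theorem is needed.

### 4.2 From the identity to a distance

For affine rows, define nature's preferred corner, a seminorm, and the forfeited value by

$$\theta^\star_x=\mathbf 1\{\beta_x>0\},\qquad \|v\|=\sum_x\lambda_x|\beta_x|\,|v_x|,\qquad \Phi(\theta)=\overline W-J(P^\theta).$$

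**Lemma 2** (Distance inequality)**.** *We have $\Phi(\theta^\star)=0$ and, for every $\theta\in[0,1]^{\mathcal X}$,*

$$\|\theta-\theta^\star\|\le\Phi(\theta)\le\chi^{H-1}\|\theta-\theta^\star\|,\tag{5}$$

*where only the upper bound requires (3).*

No partition appears in the lemma. Recoupling only restricts where $\theta$ may lie, and $\mathcal L(\Pi)$ is the distance from $\theta^\star$ to $\Theta_\Pi$. A weighted majority vote in each cell gives a nearest point. That point is a corner, so it serves the continuous and binary families together.

## 5 The Overlap Theorem and Its Sharpness

### 5.1 The sandwich and the exact ratios

**Theorem 3** (Overlap sandwich; Theorems 4 and 7 of the source paper)**.**

*(i) For every partition $\Pi$, and in particular every $\Pi(K)$,*

$$\mathcal L(\Pi)\le G(\Pi)\le G^{\rm bin}(\Pi)\le\chi^{H-1}\mathcal L(\Pi),$$

*where only the last inequality requires (3).*

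*(ii) For all $\chi>1$ and $H\ge2$, there are a one-action, two-branch instance satisfying (3) and a partition $\Pi=\Pi(K)$ with*

$$\frac{G(\Pi)}{\mathcal L(\Pi)}=\Big(\frac{\chi+1}{2}\Big)^{H-1},\qquad \frac{G^{\rm bin}(\Pi)}{\mathcal L(\Pi)}=\chi^{H-1}.$$

*(iii) For every $H\ge2$, some instance without common support has $\mathcal L(\Pi(K))=0<G(\Pi(K))$.*

By (ii), the binary constant cannot be lowered and the continuous constant must grow with the horizon. By (iii), no finite constant works once common support is dropped.

### 5.2 How large can the continuous gain be?

Part (ii) leaves room for a smaller constant in the continuous case. The next result rules this out. It is not used in the proof of Theorem 3.

**Proposition 4** (Continuous sharpness)**.** *For all $\chi>1$ and $H\ge2$, there are a one-action, two-branch instance satisfying (3) and a partition $\Pi=\Pi(K)$ that ties just two rows, such that*

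$$G(\Pi)=G^{\rm bin}(\Pi)=\chi^{H-1}\mathcal L(\Pi)>0.$$

## 6 Conclusion

Global Balance is the weighted distance from nature's preferred corner to the recoupled parameter set. The overlap sandwich follows by minimizing one pointwise inequality over that set. A chain of biased coin tosses gives all the examples and shows that $\chi^{H-1}$ is optimal for both parameter families.

---

**Appendix outline.** Appendix A proves the four statements in order and uses no cited result. Appendix B compares the argument with the original one.

## A Proofs for the Overlap Theorem

**Proof of Theorem 1.** *Step 1 (one row).* Suppose that the row of a model at $x=(h,s,a)$ is changed from $q$ to $p$. This affects only trajectories through $x$, and only from that transition on. So $J$ falls by $d\,(q-p)^\top u$, where $d$ is the probability of visiting $x$, and $u(s')$ is $r_h(s,a,s')$ plus the loss-to-go from $s'$. Here $d$ depends only on rows of earlier stages, and $u$ only on rows of later stages.

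*Step 2 (all rows, earliest first).* Choose $Q_x\in\mathcal U_x$ attaining each maximum in (2). Then $\overline V$ is the loss-to-go under $Q$, so $J(Q)=\overline W$. Overwrite the rows of $Q$ by those of $P$, one at a time in order of stage. When $x$ is overwritten, earlier stages follow $P$ and later stages follow $Q$. By Step 1, $J$ falls by $d_x^P(Q_x-P_x)^\top u_x=d_x^P\delta_x(P_x)$. Adding these decrements gives (4).

The decrements are nonnegative and $Q\in\mathcal R$, so $W_{\mathcal R}=\overline W$. Minimizing (4) over the compact set $\mathcal C$ gives the gap formula. The minimum is attained at the maximizers of $J$, and it is zero exactly when every summand vanishes there. □

**Proof of Lemma 2.** The map $\theta_x\mapsto(P_x^\theta)^\top u_x$ is affine with slope $\beta_x$ and is maximal at $\theta_x^\star$. Thus (4) reads

$$\Phi(\theta)=\sum_x d_x^{P^\theta}|\beta_x|\,|\theta_x-\theta_x^\star|.$$

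Expression (1) is nondecreasing in the array and homogeneous of degree $h\le H-1$. Hence $M\le P^\theta$ gives $\lambda_x\le d_x^{P^\theta}$. Under (3), $P^\theta\le\chi M$ gives $d_x^{P^\theta}\le\chi^{H-1}\lambda_x$. □

**Proof of Theorem 3.** *Step 1 (a nearest corner).* Since $\Phi\ge0$ vanishes at the corner $\theta^\star$, we have $W_{\Pi^\top}=W_{\Pi^\top}^{\rm bin}=\overline W$. So $G(\Pi)$ and $G^{\rm bin}(\Pi)$ are the minima of $\Phi$ over $\Theta_\Pi$ and over its corners. If $\theta\in\Theta_\Pi$ takes the value $t_D$ on the cell $D$, then

$$\|\theta-\theta^\star\|=\sum_{D\in\Pi}\big[(1-t_D)A_D+t_DC_D\big]\ge\mathcal L(\Pi).$$

Equality holds at the corner $\widehat\theta$ given by $t_D=\mathbf 1\{A_D>C_D\}$. Now (5) proves (i):

$$\mathcal L(\Pi)\le G(\Pi)\le G^{\rm bin}(\Pi)\le\Phi(\widehat\theta)\le\chi^{H-1}\mathcal L(\Pi).$$

*Step 2 (the coin chain).* Fix $0<\varepsilon\le1$. Each stage has one action, two live states $\sigma=\pm1$, and an absorbing dead state. The initial state is uniform on the live states. Write $z_x=2\theta_x-1$. At a row $x$ with live state $\sigma$, the process stays at $\sigma$ with probability $(1+\varepsilon\sigma z_x)/2$ and otherwise dies. Let $K$ consist of one block containing all live rows, and let $\Pi=\Pi(K)$.

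Loss is charged only at the two live rows of stage $H-1$, where it equals

$$\tfrac12(1-\varepsilon)-\mathbf 1\{\text{the next state is live}\}.$$

Its conditional mean is $-\varepsilon(1+\sigma z_x)/2$, whose maximum is $0$. Therefore $\overline V\equiv0$, these two rows have slopes $-\sigma\varepsilon$, and all other slopes vanish. Both rows have $\lambda_x=2^{-H}(1-\varepsilon)^{H-1}$. With $c=\varepsilon2^{-H}$, this gives

$$\mathcal L(\Pi)=c\,(1-\varepsilon)^{H-1}.\tag{6}$$

*Step 3 (an even polynomial).* Let all live rows share the value $z\in[-1,1]$. The last row of branch $\sigma$ is reached with probability $2^{-H}(1+\varepsilon\sigma z)^{H-1}$, so

$$\Phi=-J=c\,\frac{f(z)+f(-z)}2,\qquad f(z)=(1+z)(1+\varepsilon z)^{H-1}.$$

This polynomial has only even powers, with nonnegative coefficients, so it is smallest at $z=0$. The corners are $z=\pm1$. Hence

$$G(\Pi)=c,\qquad G^{\rm bin}(\Pi)=c\,(1+\varepsilon)^{H-1}.\tag{7}$$

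For $\varepsilon=(\chi-1)/(\chi+1)$ we have $(1+\varepsilon)/(1-\varepsilon)=\chi$, so (3) holds. Since also $1/(1-\varepsilon)=(\chi+1)/2$, dividing (7) by (6) proves (ii). For $\varepsilon=1$, the same formulas give $\mathcal L(\Pi)=0$ and $G(\Pi)=2^{-H}$, which proves (iii). □

If losses in $[0,1]$ are preferred, add $(1+\varepsilon)/2$ to every transition of stage $H-1$. No slope or gain changes.

**Proof of Proposition 4.** Use the transitions of the coin chain with $\varepsilon=(\chi-1)/(\chi+1)$. Let the only loss be $1$ for being live at stage $H$, and tie only the two live rows of stage $H-1$. Their slopes are $\pm\varepsilon$ and their prefix masses are unchanged, so (6) still holds.

Now $J$ is the survival probability. Nature sets every untied live row to the endpoint with survival probability $q=(1+\varepsilon)/2$. Full release therefore has value $q^H$. The survival probabilities of the two tied rows average to $1/2$ for every $z$, so $W_\Pi=W_\Pi^{\rm bin}=q^{H-1}/2$. Both gains equal

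$$q^{H-1}\big(q-\tfrac12\big)=c\,(1+\varepsilon)^{H-1}=\chi^{H-1}\mathcal L(\Pi).\qquad\square$$

## B Comparison with the Original Proof

Both proofs rest on a value-difference identity and an entrywise comparison of occupancies. Table 1 shows where the present one does less work.

Table 1: Steps of the source proof and their replacements.

| Component | Anonymous (2027) | Here |
|---|---|---|
| Defect identity | Error recursion, then telescoping against occupancies | One classical row-replacement argument |
| $W_{\mathcal R}=\overline W$ | Appeal to their Lemma 15 and rectangular Bellman optimality | Read off from the identity |
| Sandwich | Separate lower and upper arguments, each distinguishing selected from unselected rows | One nearest corner, for any partition |
| Example | Four row types, with compensation losses defined backwards | One transition rule, loss at one stage, and $\overline V\equiv0$ |
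| Continuous minimum | Convexity and Jensen's inequality | Constant term of an even polynomial |
| No common support | Modified gadget and a second minimization | The case $\varepsilon=1$ |
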